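# Which Selective Weightings Converge? A Bellman Equation for Stable Credit Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selective temporal-difference algorithms weight each contribution to the eligibility trace. Chelu et al. (2022) proved that one weighting, $\omega=1-\gamma\lambda$, converges on-policy in finite Markov chains with linear features. We characterize all weightings that are stable for every bounded feature of the history. The criterion is a scalar nonlinear Bellman inequality. A strict solution gives almost-sure convergence for all such features, and if there is no solution, a single feature causes divergence. The result covers history-dependent weightings, off-policy evaluation, control under a fixed behaviour policy, and arbitrary stationary ergodic environments. It recovers the selective, preferential and emphatic couplings, and yields new ones, such as weighting by the inverse variance of the return.

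## 1. Introduction

A reinforcement learning agent often has reason to trust some experience more than the rest. The selective algorithm TD($\lambda,\omega$) of Chelu et al. (2022) expresses this through a weighting $\omega$ on the states that enter its trace. A poor weighting can cause divergence, even on-policy. Their convergence theorem avoids this by tying the weighting to the discount and the trace decay, through $\omega=1-\gamma\lambda$. Preferential TD (Anand and Precup, 2021) and emphatic TD (Sutton et al., 2016; Yu, 2015) prescribe other couplings. All three are justified by a sufficient condition on the column sums of a matrix, which leaves open what other weightings are safe.

For example, suppose a sensor fails independently with probability $p$ at each step. We give the faulty observations weight $\eta$ and keep $\gamma$ and $\lambda$ constant. The column-sum test keeps $\eta$ bounded away from zero, however rare the failures are. We show that the true threshold, as $p\to0$, is
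$$\eta\sim\frac{p\,\gamma^2(1-\lambda)^2}{4(1-\gamma)(1-\gamma\lambda)} .$$
Above it, learning converges for all features. Below it, learning diverges for some feature.

Our **first contribution** is a necessary and sufficient condition for stability of a given selective rule in a given environment, with matching convergence and divergence results (Theorem 3.1). It extends the theorem of Chelu et al. by removing the prescribed coupling, on-policy sampling and the rank assumption. For step sizes of order $1/t$, it also removes the finite-state and Markov assumptions. It applies to their control algorithm Q($\lambda,\omega$) as well.

Our **second contribution** is a set of new convergent weightings. Emphasis is computed from the past. We show that predictions of the future can serve the same purpose, and that convergent weightings can be combined through power means.

## 2. Background and preliminaries

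We use the convention $0\cdot\infty=0$. Relations between random variables hold almost surely (a.s.). The letter $C$ denotes a deterministic constant that may change between lines.

### 2.1 Reinforcement learning problem setup

The data $(R_t,S_t,A_t)_{t\in\mathbb Z}$ form a stationary ergodic process, with bounded rewards and a finite action set. The observations $S_t$ need not be Markov. Let $\mathcal F_t$ be the history up to and including $A_t$, and $\mathcal G_t$ the same history without $A_t$. The behaviour policy is $\mu_t(a)=\mathbb P(A_t=a\mid\mathcal G_t)>0$.

A process is *causal* if its value at time $t$ is a fixed measurable function of the history at time $t$. For a causal $f$, we write $f_t(a)$ for its value when $A_t$ is replaced by $a$. Action values are estimated by $w^\top x_t$, where the features $x_t\in\mathbb R^d$ are bounded and causal.

A *selective rule* consists of causal weights $\omega_t\ge0$, trace coefficients $\lambda_t\ge0$, discounts $\gamma_t\in[0,1]$, and finitely many target policies $\pi_t^j$. The discounts and target policies are $\mathcal G_t$-measurable. Set
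$$\rho_t^j=\frac{\pi_t^j(A_t)}{\mu_t(A_t)},\qquad c_t=\gamma_t\lambda_t,\qquad b_t^j=\gamma_t(\rho_t^j-\lambda_t),$$
$$B_t(q)=\max_j\mathbb E[b_t^jq\mid\mathcal G_t]=\gamma_t\max_j\sum_a\big(\pi_t^j(a)-\mu_t(a)\lambda_t(a)\big)q(a).$$

### 2.2 Online credit assignment

Learning starts at time $0$ with a zero trace and follows
$$e_t=c_te_{t-1}+\omega_tx_t,\qquad w_{t+1}=w_t+\alpha_t\Delta_t(w_t),\tag{1}$$
using either of the updates
$$\Delta_t(w)=\Big[R_{t+1}+\gamma_{t+1}\max_j\sum_a\pi^j_{t+1}(a)\,w^\top x_{t+1}(a)-w^\top x_t\Big]e_t,\tag{2}$$
$$\Delta_t(w)=\big[R_{t+1}+B_{t+1}(w^\top x_{t+1})\big]e_t-\omega_t(w^\top x_t)x_t.\tag{3}$$

**TD($\lambda,\omega$).** With one action, (2) is on-policy selective TD for state values, with the policy folded into the environment.

**Off-policy traces.** With one target and $\lambda_t=\bar\lambda_t\rho_t$, where $\bar\lambda_t\in[0,1]$, update (2) includes importance sampling, tree backup and Retrace (Munos et al., 2016).

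**Q($\lambda,\omega$).** Let $\lambda_t\in[0,1]$ not depend on the action. For each action $j$, take $\pi_t^j(a)=\lambda_t\mu_t(a)+(1-\lambda_t)\mathbf 1\{a=j\}$. Then $B_t(q)=\gamma_t(1-\lambda_t)\max_aq(a)$, and (3) is the control algorithm of Chelu et al.

We assume throughout that the total mass of the trace is integrable:
$$\mathbb E\,n_0<\infty,\qquad n_t=\sum_{k\ge0}c_{t-k+1}\cdots c_t\,(1+\omega_{t-k}).\tag{4}$$
The trace then has the stationary version $e_t=\sum_{k\ge0}c_{t-k+1}\cdots c_t\,\omega_{t-k}x_{t-k}$. For this version, both updates have the mean
$$\bar\Delta(w)=\mathbb E[R_1e_0]+\mathbb E\big[B_0(w^\top x_0)e_{-1}-\omega_0(w^\top x_0)x_0\big].\tag{5}$$
Indeed, their means differ by $\mathbb E[c_1(w^\top x_1)e_0]-\mathbb E[c_0(w^\top x_0)e_{-1}]=0$.

For statements about the iterates we use one of two conditions.

- **(E)** $\alpha_t=\alpha/(t+t_0)$, with $\alpha>0$ and $t_0$ a positive integer.
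- **(M)** The data come from a finite MDP with an irreducible state chain. The behaviour, rule and features depend only on the current state and action, and $\mathbb E\,n_0^2<\infty$. The step sizes are deterministic, positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

## 3. A Bellman equation for stability

For $h\in[0,\infty]$, define
$$\psi_t^j(h)=\sup_{v\in\mathbb R}\big\{h(c_t+\omega_tv)^2+2b_t^jv-2\omega_tv^2\big\}.\tag{6}$$
When $\omega_t>0$ and $\omega_th<2$, completing the square gives
$$\psi_t^j(h)=\frac{\gamma_t^2}{2}\left[\frac{(\rho_t^j-\lambda_t)^2}{\omega_t}+\frac{(\rho_t^j+\lambda_t)^2\,h}{2-\omega_th}\right].\tag{7}$$
For a causal process $h$ with values in $[0,\infty]$, let
$$(\mathcal Th)_{t-1}=\mathbb E\Big[\max_j\mathbb E\big[\psi_t^j(h_t)\mid\mathcal G_t\big]\ \Big|\ \mathcal F_{t-1}\Big].$$
The operator $\mathcal T$ is nonnegative and monotone, and it commutes with increasing limits. Hence $h^*=\lim_k\mathcal T^k0$ is the least solution of $h=\mathcal Th$. Informally, $h_t^*$ measures how much parameter growth future features can extract from a unit trace.

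We call $h$ a **certificate** if
$$\mathcal Th\le h\qquad\text{and}\qquad\omega h\le2.\tag{8}$$
It is **strict** if $\omega h<2$ and the event $\{(\mathcal Th)_0<h_0\}\cup\{\gamma_0=0\}$ has positive probability. By monotonicity, a certificate exists exactly when $\omega h^*\le2$.

Let $L$ be the smallest subspace that contains $\omega_0x_0$ almost surely. All updates lie in $L$.

**Theorem 3.1.** *Fix the data process and a selective rule satisfying (4).*

1. *If a certificate exists, then for all bounded causal features and all $w,w'$,*
$$\langle w-w',\bar\Delta(w)-\bar\Delta(w')\rangle\le0.$$
2. *If a strict certificate exists, then for all bounded causal features and every $w_0$, the map $\bar\Delta$ has a unique zero $w^*$ in $w_0+L$. Under (E) or (M), $w_t\to w^*$ almost surely.*
3. *If no certificate exists, there is a bounded scalar feature, causal in the data and a sequence of independent coin flips, for which*
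$$\bar\Delta(w)=\bar\Delta(0)+\kappa w\quad(w\ge0),\qquad\kappa>0.$$
*Under (E), for every sufficiently large $w_0$, the probability that $w_t\to\infty$ tends to one as $t_0\to\infty$.*

Appendix A contains the proof. Adjoining independent coins to the observations preserves ergodicity and certificates. Parts 1 and 3 therefore give an exact characterization for features that may use such coins.

**Episodic tasks.** If $\gamma_0=0$ with positive probability, the theorem gives convergence when $\omega h^*<2$ almost surely, and divergence when $\omega h^*>2$ with positive probability.

**Continuing tasks.** Strictness is again a boundary matter. Multiplying the discount by $\theta\in(0,1)$ multiplies $\mathcal T$ by $\theta^2$. So if $h$ is a certificate with $\mathbb P(0<h_0<\infty)>0$, then $\theta h$ is a strict certificate for the discount $\theta\gamma$.

**Finite MDPs.** If the behaviour and rule depend only on the current state and action, so does $h^*$. Then (8) is a finite system of convex inequalities, with one unknown per state-action pair. The feature in part 3 uses only a finite window of states, actions and coins.

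## 4. Designing convergent weightings

Derivations for this section are in Appendix A.4.

### 4.1 A general coupling

Consider one target policy and $\lambda_t=\bar\lambda_t\rho_t$, with $\bar\lambda_t\in[0,1]$. Let $h_t\in(0,\infty)$ and $\beta_t\in[0,1]$ be causal processes such that
$$\mathbb E\Big[\frac{2\gamma_t^2\rho_t^2}{1+\beta_t}\,h_t\ \Big|\ \mathcal F_{t-1}\Big]\le h_{t-1},\tag{9}$$
with strict inequality on an event of positive probability. Then $h$ is a strict certificate for
$$\omega_t=(1-\beta_t\bar\lambda_t)/h_t.\tag{10}$$

**Selective and preferential TD.** On-policy, suppose $\mathbb P(\gamma_0<1)>0$ and take $h=1$. The choice $\beta=\gamma$ gives $\omega=1-\gamma\lambda$, and $\beta=1$ gives the preferential weighting $\omega=1-\lambda$. For state-dependent parameters in a finite irreducible chain, $\mathbb E\,n_0^2<\infty$ holds automatically. Theorem 3.1 under (M) thus contains the theorem of Chelu et al., read with the nonincreasing step sizes required by the result their proof invokes (Tsitsiklis and Van Roy, 1997).

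For the remaining examples, assume $\gamma_t\le\bar\gamma<1$.

**Emphasis.** Let $F_t=\gamma_t\rho_tF_{t-1}+i_t$ be the stationary follow-on trace of a positive bounded interest. Taking $h_t=1/F_t$ and $\beta_t=\gamma_t\rho_tF_{t-1}/F_t$ gives the emphatic weighting
$$M_t=\bar\lambda_ti_t+(1-\bar\lambda_t)F_t .$$

**Inverse variance.** On-policy, let $G_t=R_{t+1}+\gamma_{t+1}G_{t+1}$ be the return, and suppose its conditional variance is bounded away from zero. Then
$$\omega_t=\frac{1-\lambda_t}{\operatorname{Var}(G_t\mid\mathcal F_t)}\tag{11}$$
has a strict certificate. In particular, TD(0) may be weighted by the inverse variance of the return. At $\lambda=0$, the selective and preferential couplings allow only uniform weights.

**Relative emphasis.** Let $X_t$ be the target policy's action value for any bounded auxiliary reward that is bounded below by a positive constant. Then $\omega_t=M_t/X_t$ has a strict certificate, on-policy or off-policy.

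### 4.2 Combining weightings

Fix the discounts, trace coefficients and targets. Suppose two positive weightings $\omega,\omega'$ satisfy (4) and have positive strict certificates. Then so does
$$\mathsf m_r(\omega,\omega')=\big(\theta\omega^r+(1-\theta)\omega'^{\,r}\big)^{1/r},\qquad r\in[-1,1],\quad\theta\in(0,1),\tag{12}$$
where $r=0$ denotes the weighted geometric mean. This holds in control as well as in evaluation. For instance, the tempered emphasis $M_t^\theta(1-\gamma_t\lambda_t)^{1-\theta}$ converges on-policy.

### 4.3 Down-weighting noisy observations

Take one action and constants $\gamma\in(0,1)$ and $\lambda\in[0,1)$. Each observation is flagged with probability $p\in(0,1)$, independently of the preceding history. Flagged observations have weight $\eta\in(0,1]$, and the others have weight $1$. Define
$$\eta_*(g)=\frac{p\,\gamma^2(1-\lambda)^2}{4(1-g)(1-g\lambda)}.\tag{13}$$
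A strict certificate exists if $\eta>\eta_*(\gamma)$, and no certificate exists if $\eta<\eta_*(\gamma\sqrt{1-p})$. The ratio of these bounds tends to one as $p\to0$. By comparison, the column-sum test on the two-state chain of flags requires $\eta\ge(1-p)\gamma(1-\lambda)/(1-\gamma\lambda)$.

## 5. Discussion

The closest results are the convergence theorems for the three couplings in Section 4.1. Ma (2024) gives sufficient conditions for a variant that also weights the TD error. For given features in policy evaluation, stability is an eigenvalue condition on the mean update (see Ghosh and Bellemare, 2020). Kolter (2011) gives a feature-dependent matrix inequality for safe sampling distributions, and Melo et al. (2008) give a feature-dependent sufficient condition for Q-learning. Criterion (8) involves no features, and it is necessary as well as sufficient.

The method comes from control theory. The quantity $h_t(u^\top e_t)^2$ is a storage function, and $h^*$ plays the role of the available storage of Willems (1972). Seiler and Sengupta (2003) give a related criterion for Markov jump systems. We identify a scalar storage function for selective traces, handle the maximum over targets, and turn a failure of dissipation into a bounded stationary feature. The weighting $M/X$ parallels the classical diagonal scaling of an M-matrix by a ratio of positive vectors. The averaging arguments in Appendix A.2 are standard (Kushner and Clark, 1978; Benveniste et al., 1990).

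Necessity relies on features with memory. For features of the current state in a fixed MDP, a certificate is only sufficient. Expected emphasis (Jiang et al., 2021) shows the difference. In Section 4.3, take $\lambda=0$, with interest $0$ on flagged observations and $1$ elsewhere. The expected emphasis given the flag corresponds to $\eta=\gamma(1-p)/(1-\gamma p)$. It is stable for features of the flag, but (13) shows that it has no certificate when $p$ is close to one.

**Future work.** Our behaviour policies and weightings do not depend on the iterate $w_t$. Extending the criterion to that case would cover meta-learned selectivity. Learning a certificate with function approximation is another open direction.

## A. Proofs and derivations

Here $e_t$ and $\Delta_t$ denote the stationary versions. Put
$$\ell_t=n_t\big(1+\mathbb E[c_{t+1}\mid\mathcal G_{t+1}]\big).$$
Since $c_{t+1}n_t\le n_{t+1}$, we have $\mathbb E\,\ell_0\le2\,\mathbb E\,n_0<\infty$. For both updates, $|\Delta_t(0)|\le C\ell_t$, and the map $w\mapsto\Delta_t(w)-\Delta_t(0)$ is positively homogeneous and $C\ell_t$-Lipschitz.

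### A.1 Stability

**Proposition A.1.** *A certificate implies part 1 of Theorem 3.1. If it is strict, there is $\kappa>0$ such that*
$$\langle w-w',\bar\Delta(w)-\bar\Delta(w')\rangle\le-\kappa|w-w'|^2\qquad\text{whenever }w-w'\in L.$$

*Proof.* Let $u=w-w'$, $q_t=u^\top x_t$ and $z_t=u^\top e_t$, so that $z_t=c_tz_{t-1}+\omega_tq_t$. Define the integrable quantities
$$p_t^j=2b_t^jz_{t-1}q_t-2\omega_tq_t^2,\qquad P_t=\max_j\mathbb E[p_t^j\mid\mathcal G_t],$$
and let $J(u)=\mathbb EP_0$. For real numbers, $z(\max_jf_j-\max_jf'_j)\le\max_jz(f_j-f'_j)$, whatever the sign of $z$. Hence (5) gives
$$2\langle u,\bar\Delta(w)-\bar\Delta(w')\rangle\le J(u).$$

**The storage is finite.** Let $W_t=h_tz_t^2$. Taking $v=0$ in (6) shows that $\mathbb E[h_tc_t^2\mid\mathcal F_{t-1}]\le h_{t-1}$. So $h_t=\infty$ and $c_{t-k+1}\cdots c_t>0$ together imply $h_{t-k}=\infty$, which forces $\omega_{t-k}=0$. Thus $z_t=0$ wherever $h_t=\infty$, and $W_t<\infty$.

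**One step.** Define the nonnegative integrable slacks
$$\sigma_t=\mathbf 1\{\gamma_tz_{t-1}=0\}\,\omega_t(2-\omega_th_t)q_t^2,\qquad\sigma'_t=\min\{1,\ W_t-z_t^2(\mathcal Th)_t\}.$$
For each $j$,
$$p_t^j+W_t+\sigma_t\le z_{t-1}^2\,\psi_t^j(h_t).$$
Indeed, if $\gamma_tz_{t-1}=0$, the left side is zero. Otherwise, take $v=q_t/z_{t-1}$ in (6). Now condition on $\mathcal G_t$, maximize over $j$, and condition on $\mathcal F_{t-1}$. This gives
$$\mathbb E[W_t\mid\mathcal F_{t-1}]\le W_{t-1}-Y_{t-1},\qquad Y_{t-1}=\mathbb E[P_t+\sigma_t\mid\mathcal F_{t-1}]+\sigma'_{t-1}.$$

**Averaging.** The process $Y$ is stationary and integrable, although $W$ need not be integrable. Choose $K$ so that $D=\{W_0\le K\}$ has positive probability. Telescoping on $D$ gives
$$\sum_{t=0}^{N-1}\mathbb E[Y_t\mathbf 1_D]\le K.$$
Dividing by $N$ and applying the $L^1$ ergodic theorem yields $\mathbb P(D)\,\mathbb EY_0\le0$. Therefore
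$$J(u)\le-\mathbb E\sigma_0-\mathbb E\sigma'_0\le0.$$

**Strictness.** Suppose that $h$ is strict and $J(u)=0$. Then both slacks vanish. Since $\omega h<2$, the equation $\gamma_tz_{t-1}=0$ implies $\omega_tq_t=0$, and hence $z_t=0$. Also, $(\mathcal Th)_t<h_t$ implies $z_t=0$.

It follows that $\{z_0=0\}$ has positive probability and is contained in $\{z_1=0\}$. By stationarity and ergodicity, $z_t=0$ almost surely. Then $\omega_tq_t=0$ almost surely, which means $u\perp L$.

So $J$ is negative on the unit sphere of $L$. It is continuous by dominated convergence, and homogeneous of degree two. Compactness gives $\kappa$. ∎

### A.2 Convergence

Fix $T\in(0,1]$. A *block* is a time interval $[k,k')$ whose total step size $\tau=\sum_{t=k}^{k'-1}\alpha_t$ lies in $[T,2T]$. Once $\alpha_t\le T$, the remaining times can be partitioned into blocks.

**Proposition A.2.** *Assume (E) or (M). Let $\zeta_t$ be $\ell_t$, or a coordinate of $\Delta_t(w)$ for a fixed $w$. Almost surely, $\sum_{t=k}^{k'-1}\alpha_t(\zeta_t-\mathbb E\zeta_0)\to0$ uniformly over blocks as $k\to\infty$.*

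*Proof.* Under (E), the ergodic theorem gives $Z_N=\sum_{t=0}^{N-1}(\zeta_t-\mathbb E\zeta_0)=o(N)$. Blocks with $k\ge1$ have $k'\le Ck$. Summation by parts bounds the block sum by $2\alpha_k\max_{N\le k'}|Z_N|$, which tends to zero.

Under (M), $\zeta_t$ is square integrable and $\mathcal G_{t+1}$-measurable, with
$$\mathbb E[\zeta_t\mid\mathcal G_t]=\phi(S_t)y_{t-1}+\chi(S_t)$$
for some functions $\phi,\chi$. Here $y_t=c_ty_{t-1}+f(S_t,A_t)$ is $n_t$ or the corresponding coordinate of $e_t$.

Let $\mathbf P$ be the state transition matrix, and let $\mathbf N(s,s')=\mathbb E[c_t\mathbf 1\{S_{t+1}=s'\}\mid S_t=s]$. The stationary average of $\mathbf N^k\mathbf 1$ is $\mathbb E[c_1\cdots c_k]$, which is summable by (4). The stationary distribution is positive, so $\mathbf I-\mathbf N$ is invertible. Set
$$\hat\phi=(\mathbf I-\mathbf N)^{-1}\phi,\qquad\chi'(s)=\mathbb E[f(S_t,A_t)\hat\phi(S_{t+1})\mid S_t=s].$$
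By irreducibility, there are a function $\hat\chi$ and a constant $\bar\zeta$ with $(\mathbf I-\mathbf P)\hat\chi=\chi+\chi'-\bar\zeta$. The process $U_t=\hat\phi(S_t)y_{t-1}+\hat\chi(S_t)$ is stationary and square integrable, and it satisfies
$$U_t-\mathbb E[U_{t+1}\mid\mathcal G_t]=\mathbb E[\zeta_t\mid\mathcal G_t]-\bar\zeta.$$
Taking expectations gives $\bar\zeta=\mathbb E\zeta_0$. Thus $\zeta_t-\bar\zeta$ equals $U_t-U_{t+1}$ plus a stationary square-integrable martingale difference.

The martingale series weighted by $\alpha_t$ converges because $\sum\alpha_t^2<\infty$. The series $\sum\alpha_t(U_t-U_{t+1})$ converges by summation by parts, since $\sum\alpha_t^2U_{t+1}^2$ and $\sum(\alpha_t-\alpha_{t+1})|U_{t+1}|$ have finite means. Hence $\sum\alpha_t(\zeta_t-\bar\zeta)$ converges almost surely. ∎

**Proposition A.3.** *Assume (E) or (M). There is a constant $C$, independent of $T$, such that almost surely every sufficiently late block satisfies*
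$$\max_{k\le t\le k'}|w_t-w_k|\le CT(1+|w_k|),\qquad|w_{k'}-w_k-\tau\bar\Delta(w_k)|\le CT^2(1+|w_k|).\tag{14}$$
*Under (E), the probability that (14) holds for all blocks tends to one as $t_0\to\infty$.*

*Proof.* The trace started from zero equals $e_t-c_0\cdots c_te_{-1}$. The actual update therefore differs from $\Delta_t(w)$ by at most $C\epsilon_t(1+|w|)$, where
$$\epsilon_t=n_{-1}\,c_0\cdots c_t\big(1+\mathbb E[c_{t+1}\mid\mathcal G_{t+1}]\big).$$
By (4), $\sum_t\epsilon_t/n_{-1}$ has finite mean, so $\sum_t\epsilon_t<\infty$.

Fix a finite $T$-net of the unit sphere. Call a block *good* if the following sums over it all have norm at most $T^2$:

- $\sum\alpha_t\epsilon_t$ and $\sum\alpha_t(\ell_t-\mathbb E\ell_0)$;
- $\sum\alpha_t(\Delta_t(w)-\bar\Delta(w))$, for $w=0$ and for each $w$ in the net.

All sufficiently late blocks are good by Proposition A.2. On a good block, $\sum\alpha_t(\ell_t+\epsilon_t)\le CT$. Homogeneity and the Lipschitz bound then give
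$$\Big|\sum_{t=k}^{k'-1}\alpha_t\big(\Delta_t(w)-\bar\Delta(w)\big)\Big|\le CT^2(1+|w|)\quad\text{for all }w.$$
Since $|w_{t+1}-w_t|\le C\alpha_t(\ell_t+\epsilon_t)(1+|w_t|)$, the discrete Gronwall inequality gives the first bound in (14). Replacing each actual update by $\Delta_t(w_k)$ then costs at most $CT^2(1+|w_k|)$ in total, which gives the second.

For the last claim, note that $\sum\alpha_t\epsilon_t\le(\alpha/t_0)\sum\epsilon_t\to0$. By stationarity, the other block sums have the same joint law as the sums with step sizes $\alpha/t$ over blocks starting at or after $t_0$. Proposition A.2 applies to these. ∎

*Proof of Theorem 3.1, part 2.*

**Fixed point.** By Proposition A.1 and the Lipschitz bound, the map $w\mapsto w+\tau\bar\Delta(w)$ sends $w_0+L$ to itself and multiplies squared distances by at most $1-2\kappa\tau+C\tau^2$. For small $T$ and $\tau\in[T,2T]$, it is a contraction with factor at most $1-\kappa T/2$. This gives the unique zero $w^*$.

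**Iterates.** By (14), every sufficiently late block satisfies
$$|w_{k'}-w^*|\le(1-\kappa T/2+CT^2)\,|w_k-w^*|+CT^2.$$
For small $T$, iterate over consecutive blocks and use the first bound in (14) within each block. This gives $\limsup_t|w_t-w^*|\le CT$. Let $T\to0$ along a sequence. ∎

### A.3 Divergence

We first construct a finite burst of feature values that produces growth, and then repeat it at rare random times.

**Proposition A.4.** *If no certificate exists, there are bounded $\mathcal F_t$-measurable variables $q_t$, for $0\le t\le k$, such that the trace $z_t=c_tz_{t-1}+\omega_tq_t$ with $z_{-1}=0$ is nonnegative and*
$$\Gamma:=\sum_{t=0}^k\mathbb E\big[B_t(q_t)z_{t-1}-\omega_tq_t^2\big]>0.$$

*Proof.* The supremum in (6) is unchanged if it is restricted to rational $v$ with $y=c_t+\omega_tv\ge0$. This is immediate if $\omega_t=0$ or $h=\infty$. Otherwise the objective equals
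$$hy^2-\frac2{\omega_t}(y-c_t)(y-\gamma_t\rho_t^j).$$
Its linear coefficient is nonnegative, so replacing $y$ by $|y|$ cannot decrease it, and continuity handles rationality.

Choose finite sets $V_N$ that contain $0$ and increase to $\mathbb Q$. Let $I_t=\mathbf 1\{c_t+\omega_t\le N\}$. Define $\psi_t^{j,N}(h)$ as $I_t$ times the maximum of the objective in (6) over $v\in V_N$ with $c_t+\omega_tv\ge0$, and let $\mathcal T_N$ be the resulting operator. The processes $\mathcal T_N^k0$ are bounded, because $\mathbb E[\rho_t^j\mid\mathcal G_t]=1$. By induction and monotone convergence, they increase to $\mathcal T^k0$ as $N\to\infty$.

Since no certificate exists, $\mathbb P(\omega_0h_0^*>2)>0$. We can therefore fix $k$ and $N$ such that, with $g_t=(\mathcal T_N^{k-t}0)_t$, the event
$$D=\{\omega_0\le N,\ \omega_0g_0>2\}$$
has positive probability.

For $1\le t\le k$, let $j_t$ be the first index maximizing $\mathbb E[\psi_t^{j,N}(g_t)\mid\mathcal G_t]$. Let $v_t$ be the smallest maximizer in the definition of $\psi_t^{j_t,N}(g_t)$. These are measurable with respect to $\mathcal G_t$ and $\mathcal F_t$, respectively. Define the bounded variables
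$$q_0=\mathbf 1_D,\quad y_0=\omega_0\mathbf 1_D,\qquad q_t=I_tv_ty_{t-1},\quad y_t=I_t(c_t+\omega_tv_t)y_{t-1}.$$
We have $z_t=y_t\ge0$ before the first $t\ge1$ with $I_t=0$. From that time on, $q$ and $y$ vanish and $z$ stays nonnegative. In all cases, for $1\le t\le k$,
$$2b_t^{j_t}z_{t-1}q_t-2\omega_tq_t^2+g_ty_t^2=y_{t-1}^2\,\psi_t^{j_t,N}(g_t).$$
The right side has expectation $\mathbb E[g_{t-1}y_{t-1}^2]$. Since $z_{t-1}\ge0$, we also have $B_t(q_t)z_{t-1}\ge\mathbb E[b_t^{j_t}z_{t-1}q_t\mid\mathcal G_t]$. Summing over $t$, using $g_k=0$ and adding the term for $t=0$, gives
$$2\Gamma\ge\mathbb E[g_0y_0^2]-2\,\mathbb E[\omega_0\mathbf 1_D]=\mathbb E\big[\mathbf 1_D\,\omega_0(\omega_0g_0-2)\big]>0.\qquad∎$$

*Proof of Theorem 3.1, part 3.*

**The feature.** Extend $q$ by zero outside $[0,k]$. Let $q^{(s)}$ be its time shift that starts at $s$, and let $z^{(s)}\ge0$ be the corresponding trace. Take independent Bernoulli($\varepsilon$) coins $\xi_s$, independent of the data, with $\xi_s$ revealed together with $S_s$. Set
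$$x_t=\sum_{s=t-k}^t\xi_sq_t^{(s)}.$$
This feature is bounded and causal. Its trace is $e_t=\sum_{s\le t}\xi_sz_t^{(s)}$, and $\sum_{s\le t}z_t^{(s)}\le Cn_t$. By (5), $\bar\Delta(w)=\bar\Delta(0)+\kappa w$ for $w\ge0$, where
$$\kappa=\mathbb E\big[B_0(x_0)e_{-1}-\omega_0x_0^2\big].$$

**Positive drift.** The integrand is bounded in absolute value by $C(\ell_{-1}+\omega_0)$, which is integrable and independent of the coins. Split according to the number of heads in $[-k,0]$.

- With no head, $x_0(a)=0$ for every action, so the contribution is zero.
- Two or more heads contribute $O(\varepsilon^2)$.
- With a single head at $s$, we have $x_0=q_0^{(s)}$ and $e_{-1}=z_{-1}^{(s)}+\sum_{s'<-k}\xi_{s'}z_{-1}^{(s')}$. Given the data, the last sum has mean at most $C\varepsilon n_{-1}$. This case has probability $O(\varepsilon)$, so that sum contributes $O(\varepsilon^2)$.

By stationarity, $\kappa=\varepsilon(1-\varepsilon)^k\,\Gamma+O(\varepsilon^2)$, which is positive for small $\varepsilon$.

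**Iterates.** Choose $K\ge1$ such that $\bar\Delta(w)\ge\kappa w/2$ for $w\ge K$. For small $T$, the bounds (14) show that an iterate above $K$ grows by a factor of at least $1+\kappa T/4$ over a block. Within the block, it stays above half its starting value. So if $w_0\ge K$, $\alpha_0\le T$ and (14) holds for all blocks, then $w_t\to\infty$. Proposition A.3 completes the proof. ∎

### A.4 Derivations for the weightings

**The general coupling.** Under (10), $\omega h\le1$. If $\beta\bar\lambda<1$, then (7) gives
$$\psi(h)=\gamma^2\rho^2h\left[1+\frac{\bar\lambda^2(1-\beta)^2}{1-\beta^2\bar\lambda^2}\right]\le\frac{2\gamma^2\rho^2h}{1+\beta}.$$
If $\beta=\bar\lambda=1$, then $\omega=b=0$, and (6) gives the same bound. Hence (9) makes $h$ a strict certificate.

**Selective and preferential TD.** Here (9) follows from $2\gamma^2/(1+\gamma)\le\gamma$ and $\gamma^2\le\gamma$, respectively. In a finite irreducible chain with $\gamma<1$ at some state, $\mathbb E[(c_1\cdots c_k)^2]\le\mathbb E[\gamma_1\cdots\gamma_k]$ decays geometrically. Minkowski's inequality then gives $\mathbb E\,n_0^2<\infty$.

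**Emphasis and relative emphasis.** Take $h_t=X_t/F_t$ and $\beta_t=\gamma_t\rho_tF_{t-1}/F_t$, with $X=1$ for ordinary emphasis. Then (10) gives $\omega_t=M_t/X_t$, and
$$\frac{2\gamma_t^2\rho_t^2}{1+\beta_t}h_t=\frac{2\beta_t}{1+\beta_t}\cdot\frac{\gamma_t\rho_tX_t}{F_{t-1}}\le\frac{\gamma_t\rho_tX_t}{F_{t-1}}.$$
In both cases $\mathbb E[\gamma_t\rho_tX_t\mid\mathcal F_{t-1}]<X_{t-1}$, which proves (9). Condition (4) follows from $\mathbb E[c_1\cdots c_k]\le\bar\gamma^k$, the identity $F_t=c_tF_{t-1}+M_t$, and $\mathbb EF_0<\infty$.

**Inverse variance.** Take $\beta=1$ and $h_t=\operatorname{Var}(G_t\mid\mathcal F_t)$. The law of total variance gives $h_{t-1}\ge\mathbb E[\gamma_t^2h_t\mid\mathcal F_{t-1}]$, as in the variance recursion of Sobel (1982). Equality almost surely would imply $\mathbb Eh_0\le\bar\gamma^2\,\mathbb Eh_0$, which is impossible because $0<\mathbb Eh_0<\infty$. The weights (11) are bounded, so (4) holds.

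**Power means.** For $r\in[-1,1]$, both $\mathsf m_r$ and $\mathsf m_{-r}$ are increasing, concave and homogeneous, and hence superadditive. They satisfy $1/\mathsf m_r(y,y')=\mathsf m_{-r}(1/y,1/y')$.

Let $h,h'$ be the given certificates, and put
$$\omega''=\mathsf m_r(\omega,\omega'),\qquad h''=\mathsf m_{-r}(h,h').$$
Write $s=2/h-\omega>0$, and define $s'$ and $s''$ likewise. Superadditivity gives $s''\ge\mathsf m_r(s,s')>0$, so $\omega''h''<2$. Moreover,
$$1/\omega''=\mathsf m_{-r}(1/\omega,1/\omega'),\qquad1/s''\le\mathsf m_{-r}(1/s,1/s').$$
By (7), $\psi^j$ is a nonnegative combination of $1/\omega$ and $1/s$, with the same coefficients for all three weightings. Superadditivity, the conditional Jensen inequality and monotonicity therefore give
$$\mathcal T''h''\le\mathsf m_{-r}(\mathcal Th,\mathcal T'h')\le h''.$$
The last inequality is strict wherever $\mathcal Th<h$. Finally, $\omega''\le\omega+\omega'$ gives (4).

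**Noisy observations.** Here $\mathcal T$ maps constants to constants, so $h^*$ is constant. For constants $h\ge2$ we have $\mathcal Th=\infty$. For $0\le h<2$, put
$$H(h)=(1-\lambda)^2+(1+\lambda)^2\frac{h}{2-h}.$$
Equation (7) and $\eta\le1$ give
$$(1-p)\gamma^2H(h)\ \le\ 2\mathcal Th-\frac{p\gamma^2(1-\lambda)^2}{\eta}\ \le\ \gamma^2H(h).$$
For $g\in(0,1)$,
$$\max_{0\le h<2}\big[2h-g^2H(h)\big]=4(1-g)(1-g\lambda),$$
and the maximum is attained at $h=2-g(1+\lambda)$. With $g=\gamma$, the upper bound gives a constant $h<2$ with $\mathcal Th<h$ whenever $\eta>\eta_*(\gamma)$. With $g=\gamma\sqrt{1-p}$, the lower bound gives $\mathcal Th>h$ for every constant $h<2$ whenever $\eta<\eta_*(g)$. In that case $h^*=\infty$, and no certificate exists. ∎
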